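\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Herm}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Id}{\mathbf{I}}

\title{\LARGE\bf Observed quantum particles with graphon interaction:\\ a short proof of well-posedness and stability in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the finite-dimensional quantum graphon system of Chalal, Amini, Guo and Amini is well posed in the density matrices and stable in the cut norm. One argument covers homodyne detection with any efficiency and photon counting with a unitary measurement operator, with or without Lipschitz feedback. Positivity follows from It\^o's formula for the logarithm of the determinant, in which the Hamiltonian does not appear. Existence, uniqueness and stability then follow from a single inequality.
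\end{abstract}

\section{Introduction}
Mean-field models replace a large interacting population by one typical particle. When the particles sit on a dense network, the typical particle carries a label $u\in[0,1]$, and the network is replaced by a graphon \cite{lovasz}. For classical diffusions, well-posedness and stability of the resulting systems are proved in \cite{bcw}.

Quantum mean-field limits go back to Spohn \cite{spohn}. Kolokoltsov extended them to continuously observed particles \cite{kol22,kol21}, and inefficient detectors are treated in \cite{cag}. Chalal, Amini, Guo and Amini \cite{source} introduced the graphon version in finite dimension. Their main result is existence, uniqueness and cut-norm stability, for homodyne detection and for photon counting with a unitary measurement operator. They sketch the diffusive case and defer the details of well-posedness to later work.

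The difficulty specific to the quantum setting is to keep the solution positive, since the coefficients are Lipschitz on the density matrices but not globally. The known proofs pass through an auxiliary equation. The one in \cite{cag}, on which \cite{source} relies, invokes \cite[Section 3]{mvh}. There one solves a linear equation, represents its solution by wave functions with the help of a second Brownian motion and a conditional expectation, uses the invertibility of a stochastic flow, and normalizes. The sequel \cite{aacg} treats the diffusive graphon system on a separable Hilbert space, with stability in the $L^1$ norm of the graphon. It uses the linear equation, Girsanov's theorem and the Yamada--Watanabe theorem; see also \cite{kol24} for the homogeneous case. For pure states and perfect detection one can work with the wave function \cite{pellegrini}, and without feedback one can first solve the closed equation for the mean, as in \cite[Section 3]{kar}.

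The aim of this paper is to prove Theorems 1--4 of \cite{source}, together with the extension to Lipschitz feedback announced there, without any auxiliary linear or wave equation and without a change of measure. We compose the coefficients with the projection onto the density matrices, which makes them globally Lipschitz. Three trace identities show that the determinant cannot reach zero from a positive value, and it follows that the projection never acts. This computation does not involve the Hamiltonian, so the graphon and the feedback play no part in it. A single estimate, Lemma~\ref{lem:key}, then gives existence, uniqueness and stability for both detections. The use of the determinant confines the proof to finite dimension, which is the setting of \cite{source}.

Several ingredients are borrowed. Excluding the boundary by means of $\log\det$ is McKean's argument, as applied to Wishart processes and their generalizations in \cite{bru,mps}. For self-adjoint $L$, the It\^o formula for $\log\det$ of a quantum filter appears in the study of purification \cite{liu}. The invariance of positive definiteness is also known for filters that have already been constructed, see e.g.\ \cite[Lemma 4]{lam}. Truncating the coefficients, freezing the mean field, and Bielecki's exponentially weighted norm are standard devices, see \cite{mvh,cag,sznitman} for the first two. Our contribution is to use the determinant to \emph{construct} the filter, which we have not seen elsewhere, and the short proof that results.

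Section~\ref{sec:graphon} contains the one fact about graphons that we need, and Section~\ref{sec:particles} describes the model. The main results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:ex} gives two qubit examples, and Section~\ref{sec:conc} concludes.

\subsection{Notations}
Fix $T>0$, $I:=[0,1]$ and $\mathbb{H}:=\mathbb{C}^d$. All matrices carry the Frobenius norm $\|O\|:=\sqrt{\tr(OO^\dag)}$, which is submultiplicative. We write $\Herm$ for the Euclidean space of Hermitian $d\times d$ matrices, and
\[
\St:=\{\rho\in\Herm:\ \rho\ge0,\ \tr\rho=1\}.
\]
This set is compact and convex, and $\|\rho\|\le1$ on it. The nearest-point projection $\Pi:\Herm\to\St$ is $1$-Lipschitz. Commutators and anticommutators are written $[\cdot,\cdot]$ and $\{\cdot,\cdot\}$, the identity is $\Id$, and the Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$. Filtrations satisfy the usual conditions.

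Besides elementary stochastic calculus, Gr\"onwall's lemma and Banach's fixed point theorem, we use only It\^o's existence theorem, in the following form \cite[Chapter III, \S2]{js}. Let $M$ be a Brownian motion or a compensated Poisson process, and consider
\[
\dd X_t=f(t,X_{t-})\,\dd t+g(X_{t-})\,\dd M_t
\]
in a Euclidean space, with $X_0$ deterministic. If $f,g$ are bounded, Borel, and Lipschitz in the state uniformly in $t$, there is a unique adapted c\`adl\`ag solution. As the limit of the Picard iterates, it is a measurable function of the path of $M$, and this function does not depend on the underlying probability space. By stopping, pathwise uniqueness also holds when the coefficients are only locally Lipschitz, uniformly in $t$.

\section{Generalities about graphons}\label{sec:graphon}
\begin{definition}[Graphon and cut norm]
A graphon is a symmetric Borel function $\W:I^2\to[0,1]$. The cut norm of a bounded Borel function $D:I^2\to\mathbb{R}$ is
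\[
\|D\|_\square:=\sup_{J,J'\subset I\text{ Borel}}\Big|\int_{J\times J'}D(u,v)\,\dd u\,\dd v\Big|.
\]
\end{definition}

The next bound is a variant of \cite[Lemma 8.11]{lovasz}.

\begin{lemma}\label{lem:cut}
If $|D|\le1$ and $\phi:I\to\mathbb{R}$ is bounded and Borel, then
\[
\int_I\Big(\int_I D(u,v)\phi(v)\,\dd v\Big)^2\dd u\le4\|\phi\|_\infty^2\|D\|_\square .
\]
\end{lemma}
\begin{IEEEproof}
A function $f:I\to[0,1]$ is the average $\int_0^1\mathbf{1}_{\{f>r\}}\dd r$ of indicators. Splitting bounded functions $\psi,\phi$ into positive and negative parts therefore gives
\[
\Big|\int_{I^2}\psi(u)D(u,v)\phi(v)\,\dd u\,\dd v\Big|\le4\|\psi\|_\infty\|\phi\|_\infty\|D\|_\square .
\]
Take $\psi(u)=\int_I D(u,v)\phi(v)\,\dd v$, for which $\|\psi\|_\infty\le\|\phi\|_\infty$.
\end{IEEEproof}

\section{Interacting quantum particles}\label{sec:particles}
Each particle has a free Hamiltonian $\tilde H\in\Herm$ and a control Hamiltonian $\hat H\in\Herm$. The control is a $\kappa$-Lipschitz feedback $\alpha:\St\to[-U,U]$, extended to $\Herm$ as $\alpha\circ\Pi$. The theorems of \cite{source} are the case $\hat H=0$, $\alpha=0$.

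Two particles interact through a Hermitian operator $A$ on $\mathbb{H}\otimes\mathbb{H}$. A particle in the state $\rho$ creates the field $A^\rho:=\tr_2\big(A(\Id\otimes\rho)\big)$, where $\tr_2$ is the partial trace over the second factor. This is the operator defined by its kernel in \cite{source}. Fix an orthonormal basis $(E_j)$ of $\Herm$ and write $A=\sum_jE_j\otimes A_j$ with $A_j\in\Herm$. Then, for $\rho\in\Herm$,
\begin{equation}\label{eq:A}
A^\rho=\sum_j\tr(A_j\rho)E_j\in\Herm,\qquad \sum_j\|A_j\|^2=\|A\|^2,\qquad \|A^\rho\|\le\|A\|\,\|\rho\|.
\end{equation}

Each particle is observed through a $d\times d$ matrix $L$. In a field $h\in\Herm$, the drift of its state is
\[
b(\rho,h):=-\iu\big[\tilde H+\alpha(\rho)\hat H+h,\rho\big]+L\rho L^\dag-\tfrac12\{L^\dag L,\rho\}.
\]
The noise term is $\sigma(\rho)\,\dd M$, where $\sigma$ and $M$ depend on the detection.

\paragraph{Homodyne detection}
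Here $L$ is arbitrary, $\eta\in(0,1]$, and $M=B$ is a Brownian motion. With $K:=L+L^\dag$ and $c(\rho):=\tr(K\rho)$,
\[
\sigma(\rho):=\sqrt\eta\,\big(L\rho+\rho L^\dag-c(\rho)\rho\big).
\]

\paragraph{Photon counting}
As in \cite{source}, $L$ is unitary and $N$ is a Poisson process of rate one. We set $M_t:=N_t-t$ and $\sigma(\rho):=L\rho L^\dag-\rho$. Since $L^\dag L=\Id$,
\begin{equation}\label{eq:jump}
b(\rho,h)\,\dd t+\sigma(\rho)\,\dd M_t=-\iu\big[\tilde H+\alpha(\rho)\hat H+h,\rho\big]\dd t+\big(L\rho L^\dag-\rho\big)\dd N_t,
\end{equation}
which is the form used in \cite{source}.

\medskip
In both cases $M$ is a martingale with $\langle M\rangle_t=t$, and $b,\sigma$ are Hermitian and traceless for $\rho\in\St$. Moreover, for $\rho,\rho'\in\St$ and $\|h\|,\|h'\|\le a$,
\begin{equation}\label{eq:lip}
\|b(\rho,h)-b(\rho',h')\|+\|\sigma(\rho)-\sigma(\rho')\|\le C(a)\big(\|\rho-\rho'\|+\|h-h'\|\big).
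\end{equation}
Throughout, the constants $C$ and $C_0$ depend only on $T$, $\|\tilde H\|$, $\|A\|$, $\|L\|$ and the feedback data $\|\hat H\|,U,\kappa$. A constant $C(a)$ may also depend on $a$, and may change from line to line.

\begin{remark}
The anticommutator is printed as $\{LL^\dag,\rho\}$ in \cite{source}. We use the standard form $\{L^\dag L,\rho\}$, as in \cite{cag,aacg}. The two agree when $L$ is normal, in particular when it is self-adjoint or unitary. For other $L$ the printed drift has trace $\tr\big((L^\dag L-LL^\dag)\rho\big)$ and does not preserve $\St$, so the correction is necessary.
\end{remark}

\section{Mean-field and graphon models}\label{sec:main}
Everything in this section holds for both detections. The initial state $\rho_0\in\St$ is arbitrary.

\subsection{One particle in a prescribed field}
\begin{proposition}\label{prop:one}
Let $h:[0,T]\to\Herm$ be bounded and Borel. The equation
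\begin{equation}\label{eq:one}
\dd\gamma_t=b(\gamma_{t-},h_t)\,\dd t+\sigma(\gamma_{t-})\,\dd M_t,\qquad\gamma_0=\rho_0,
\end{equation}
has a unique $\Herm$-valued solution $\gamma[h]$, and this solution is strong and stays in $\St$. If two fields $h,k$ are bounded by $\|A\|$, then for $t\le T$
\begin{equation}\label{eq:dep}
\E\sup_{s\le t}\big\|\gamma_s[h]-\gamma_s[k]\big\|^2\le C_0\int_0^t\|h_s-k_s\|^2\,\dd s .
\end{equation}
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: projection.} By \eqref{eq:lip}, the equation
\begin{equation}\label{eq:proj}
\dd X_t=b(\Pi X_{t-},h_t)\,\dd t+\sigma(\Pi X_{t-})\,\dd M_t,\qquad X_0=\rho_0,
\end{equation}
has bounded, globally Lipschitz coefficients. It thus has a unique strong solution in $\Herm$. The coefficients are traceless, so $\tr X_t=1$.

Let $X'$ be the solution with data $(\rho_0',k)$, let $a$ bound $h$ and $k$, and put $\delta(t):=\E\sup_{s\le t}\|X_s-X'_s\|^2<\infty$. The Cauchy--Schwarz and Doob inequalities, the It\^o isometry and \eqref{eq:lip} give
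\[
\delta(t)\le3\|\rho_0-\rho_0'\|^2+C(a)\int_0^t\big(\delta(s)+\|h_s-k_s\|^2\big)\dd s .
\]
By Gr\"onwall's lemma,
\begin{equation}\label{eq:gron}
\delta(t)\le C(a)\Big(\|\rho_0-\rho_0'\|^2+\int_0^t\|h_s-k_s\|^2\,\dd s\Big).
\end{equation}

\emph{Step 2: the determinant.} Suppose that $\rho_0$ is positive definite. Let
\[
\tau:=\inf\{t\le T:\ X_t\text{ is not positive definite}\},\qquad\inf\emptyset:=\infty .
\]
By right-continuity $\tau>0$, and $X_\tau$ is not positive definite if $\tau\le T$. Before $\tau$ we have $X\in\St$, so $\Pi$ does not act. We claim that
\begin{equation}\label{eq:claim}
\inf_{t<\tau,\ t\le T}\det X_t>0\quad\text{almost surely.}
\end{equation}
At a positive definite $\rho$, the first and second derivatives of $\log\det$ in a direction $Z\in\Herm$ are $\tr(\rho^{-1}Z)$ and $-\|\rho^{-1/2}Z\rho^{-1/2}\|^2$. Note that $\tr(\rho^{-1}[H,\rho])=0$ for every matrix $H$.

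For photon counting, \eqref{eq:jump} shows that $\det X$ is constant before $\tau$. Indeed, the drift between jumps is a commutator, and each jump is a unitary conjugation.

For homodyne detection, put $R:=\rho^{-1/2}L\rho^{1/2}$ and $c:=c(\rho)$. Then $\rho^{-1/2}\sigma(\rho)\rho^{-1/2}=\sqrt\eta\,(R+R^\dag-c\Id)$. Since $R$ is similar to $L$, we have $\tr R=\tr L$ and $\tr R^2=\tr L^2$. Hence
\begin{align*}
\tr\big(\rho^{-1}b(\rho,h)\big)&=\|R\|^2-\|L\|^2,\\
\tr\big(\rho^{-1}\sigma(\rho)\big)&=\sqrt\eta\,(\tr K-cd)=:\beta(\rho),\\
\tfrac12\big\|\rho^{-1/2}\sigma(\rho)\rho^{-1/2}\big\|^2&=\eta\|R\|^2+\eta\big(\operatorname{Re}\tr L^2-c\tr K+\tfrac12c^2d\big)=:\eta\|R\|^2+\theta(\rho).
\end{align*}
The functions $\beta$ and $\theta$ are polynomials in $c(\rho)$, so they are defined and bounded on all of $\St$. It\^o's formula, localized on $[0,\tau)$, gives
\begin{equation}\label{eq:logdet}
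\dd\log\det X_t=\Big((1-\eta)\|R_t\|^2-\|L\|^2-\theta(X_t)\Big)\dd t+\beta(X_t)\,\dd B_t ,
\end{equation}
where $R_t$ is $R$ evaluated at $X_t$. The only term that can be unbounded is $(1-\eta)\|R_t\|^2$, and it is nonnegative. So, for $t<\tau$,
\[
\log\det X_t\ge\log\det\rho_0-\int_0^t\big(\|L\|^2+\theta(\Pi X_s)\big)\dd s+\int_0^t\beta(\Pi X_s)\,\dd B_s .
\]
The right-hand side is a continuous process on the whole of $[0,T]$, hence is almost surely bounded below. This proves \eqref{eq:claim}.

On the event $\{\tau\le T\}$, \eqref{eq:claim} makes $X_{\tau-}$ a positive definite state. But $X_\tau$ equals $X_{\tau-}$ or a unitary conjugate of it, which is a contradiction. Thus $X$ stays in $\St$ almost surely.

\emph{Step 3: arbitrary initial state.} Take $\rho_0'=(1-\varepsilon)\rho_0+\varepsilon\Id/d$ and $k=h$. By Step 2 the process $X'$ stays in $\St$, so \eqref{eq:gron} gives
\[
\E\sup_{t\le T}\operatorname{dist}(X_t,\St)^2\le C(a)\|\rho_0-\rho_0'\|^2\xrightarrow[\varepsilon\to0]{}0 .
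\]
Hence $X$ stays in $\St$ and solves \eqref{eq:one}. It is the only solution, because the coefficients of \eqref{eq:one} are locally Lipschitz on $\Herm$. Finally, \eqref{eq:dep} is \eqref{eq:gron} with $\rho_0'=\rho_0$ and $a=\|A\|$.
\end{IEEEproof}

\subsection{Quantum graphon system}
For each $u\in I$, let $M^u$ be a noise of the kind described in Section~\ref{sec:particles}. We assume nothing about the dependence between different labels. The quantum graphon system of \cite{source} is
\begin{equation}\label{eq:sys}
\dd\gamma^u_t=b\Big(\gamma^u_{t-},\int_I\W(u,v)A^{\E[\gamma^v_t]}\,\dd v\Big)\dd t+\sigma(\gamma^u_{t-})\,\dd M^u_t,\qquad\gamma^u_0=\rho_0,\qquad u\in I .
\end{equation}
The noises have no fixed jump times, so $\E[\gamma^v_t]$ may equally be written $\E[\gamma^v_{t-}]$.

\begin{definition}[Solution]
A solution is a family $(\gamma^u)_{u\in I}$ of adapted c\`adl\`ag $\Herm$-valued processes such that $(u,t)\mapsto\E[\gamma^u_t]$ is bounded and Borel, and \eqref{eq:sys} holds for every $u$.
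\end{definition}

We take the field as the unknown. Let $\mathcal{F}$ be the set of Borel maps $(u,t)\mapsto h^u_t\in\Herm$ bounded by $\|A\|$, and put
\[
|h|^2:=\int_I\int_0^Te^{-\lambda t}\|h^u_t\|^2\,\dd t\,\dd u,\qquad\lambda:=1+4C_0\|A\|^2 .
\]
Modulo null sets, $\mathcal{F}$ is a closed subset of an $L^2$ space, hence is complete. Define
\[
\Psi_\W(h)^u_t:=\int_I\W(u,v)A^{\E\gamma_t[h^v]}\,\dd v .
\]
The mean $\E\gamma_t[h^v]\in\St$ does not depend on which copy of the noise is used. It is Lipschitz in $t$, since $b$ is bounded, and Lipschitz in $h^v\in L^2([0,T];\Herm)$, by \eqref{eq:dep}. The map $v\mapsto h^v$ into this separable space is Borel by Fubini's theorem, so the mean is Borel in $(v,t)$. By \eqref{eq:A}, $\Psi_\W$ therefore maps $\mathcal{F}$ into itself. Also, if $h=k$ almost everywhere, then $\Psi_\W(h)=\Psi_\W(k)$ \emph{everywhere}.

\begin{lemma}\label{lem:key}
For all graphons $\tilde\W,\hat\W$ and all $h,k\in\mathcal{F}$,
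\[
\big|\Psi_{\tilde\W}(h)-\Psi_{\hat\W}(k)\big|\le\tfrac12|h-k|+2\|A\|\,\|\tilde\W-\hat\W\|_\square^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:A}, Jensen's inequality and \eqref{eq:dep},
\[
\big\|\Psi_{\tilde\W}(h)^u_t-\Psi_{\tilde\W}(k)^u_t\big\|^2\le C_0\|A\|^2\int_I\int_0^t\|h^v_s-k^v_s\|^2\,\dd s\,\dd v .
\]
Integrate against $e^{-\lambda t}\dd t\,\dd u$ and use $\int_s^Te^{-\lambda t}\dd t\le e^{-\lambda s}/\lambda$. This gives $|\Psi_{\tilde\W}(h)-\Psi_{\tilde\W}(k)|^2\le\frac14|h-k|^2$.

Next, fix $t$ and apply Lemma~\ref{lem:cut} to $D=\tilde\W-\hat\W$ and $\phi_j(v)=\tr\big(A_j\,\E\gamma_t[k^v]\big)$, which is bounded by $\|A_j\|$. Summing over $j$ and using \eqref{eq:A},
\[
\int_I\big\|\Psi_{\tilde\W}(k)^u_t-\Psi_{\hat\W}(k)^u_t\big\|^2\dd u\le4\|A\|^2\|\tilde\W-\hat\W\|_\square .
\]
Since $\int_0^Te^{-\lambda t}\dd t\le1$, the same bound holds for $|\Psi_{\tilde\W}(k)-\Psi_{\hat\W}(k)|^2$. The triangle inequality concludes the proof.
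\end{IEEEproof}

\medskip
The two theorems below contain Theorems 1--2 and 3--4 of \cite{source}, respectively.

\begin{theorem}[Existence and uniqueness: diffusive and jump]\label{thm:wp}
Let $\mathbb{H}=\mathbb{C}^d$ and let the feedback be Lipschitz. Consider homodyne detection, or photon counting with $L$ unitary. For every graphon $\W$, every $T>0$ and every $\rho_0\in\St$, the system \eqref{eq:sys} has a solution, and each $\gamma^u$ is unique up to indistinguishability. For every $u\in I$, the process $\gamma^u$ is adapted to $M^u$ and takes its values in $\St$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:key} with $\tilde\W=\hat\W=\W$, the map $\Psi_\W$ is a contraction. So it has a unique fixed point modulo null sets. Applying $\Psi_\W$ to this fixed point gives the unique $h\in\mathcal{F}$ such that $h=\Psi_\W(h)$ everywhere. Then $\gamma^u:=\gamma[h^u]$, driven by $M^u$, solves \eqref{eq:sys} and has the stated properties.

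Conversely, given any solution, the field $k^u_t:=\int_I\W(u,v)A^{\E[\gamma^v_t]}\dd v$ is bounded and Borel. By Proposition~\ref{prop:one}, $\gamma^u=\gamma[k^u]$, and this process stays in $\St$. Hence $k\in\mathcal{F}$ and $k=\Psi_\W(k)$ everywhere, so $k=h$.
\end{IEEEproof}

\begin{theorem}[Stability: diffusive and jump]\label{thm:stab}
Under the assumptions of Theorem~\ref{thm:wp}, let $\tilde\gamma$ and $\hat\gamma$ solve \eqref{eq:sys} for the graphons $\tilde\W$ and $\hat\W$, with the same noises and the same initial state. Then
\begin{equation}\label{eq:stab}
\int_I\E\Big[\sup_{t\le T}\|\tilde\gamma^u_t-\hat\gamma^u_t\|^2\Big]\dd u\le C\,\|\tilde\W-\hat\W\|_\square ,
\end{equation}
where $C$ depends only on $T,\|\tilde H\|,\|A\|,\|L\|$ and, if there is feedback, on $\|\hat H\|,U,\kappa$.
\end{theorem}
\begin{IEEEproof}
Let $\tilde h$ and $\hat h$ be the two fixed points. Lemma~\ref{lem:key} gives $|\tilde h-\hat h|\le4\|A\|\,\|\tilde\W-\hat\W\|_\square^{1/2}$. The integrand in \eqref{eq:stab} is a continuous function of $(\tilde h^u,\hat h^u)$, hence is Borel in $u$. By \eqref{eq:dep}, its integral is at most
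\[
C_0e^{\lambda T}|\tilde h-\hat h|^2\le16\,C_0e^{\lambda T}\|A\|^2\,\|\tilde\W-\hat\W\|_\square .
\]
\end{IEEEproof}

\begin{remark}
In \cite{source} the left-hand side of \eqref{eq:stab} is written $\E\int_I$. That expression presupposes joint measurability in $(u,\omega)$, and it then equals ours by Tonelli's theorem. Jointly measurable versions of the solutions exist whenever the noise is jointly measurable, for instance on the Fubini extension used in \cite{aacg}. Indeed, choose fields $h^{u,n}$ bounded by $\|A\|$, Borel and countably valued in $u$, and within $2^{-n}$ of $h^u$ in $L^2([0,T];\Herm)$. The processes $\gamma[h^{u,n}]$ driven by $M^u$ are jointly measurable. By \eqref{eq:dep}, for each $u$ they converge almost surely to $\gamma^u$, uniformly in time.
\end{remark}

\section{Qubit examples}\label{sec:ex}
The first example illustrates \eqref{eq:logdet} for the homodyne measurement $L=\sigma_z$ simulated in \cite{source}. Write $\gamma^u=\frac12(\Id+x\sigma_x+y\sigma_y+z\sigma_z)$ and $p:=1-x^2-y^2-z^2=4\det\gamma^u$. If $p_0>0$, then for every graphon and every Lipschitz feedback,
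\[
\dd\log p_t=\Big(4(1-\eta)\frac{x_t^2+y_t^2}{p_t}-4\eta(1+z_t^2)\Big)\dd t-4\sqrt\eta\,z_t\,\dd B^u_t .
\]
The only singular term pushes the state away from the surface of the Bloch ball.

The second example shows that the power of the cut norm in \eqref{eq:stab} cannot be increased, for either detection. Take
\[
\tilde H=\hat H=0,\qquad L=\Id,\qquad A=\sigma_z\otimes\Id+\Id\otimes\sigma_z,\qquad\rho_0=\tfrac12(\Id+\sigma_x),\qquad T=\pi/2 .
\]
The noise and the dissipation vanish, and $A^\rho=\sigma_z+\tr(\sigma_z\rho)\Id$ on $\St$. Let $\hat\W=0$ and $\tilde\W(u,v)=\mathbf{1}_{\{\min(u,v)\le\varepsilon\}}$, so that $\|\tilde\W-\hat\W\|_\square\le2\varepsilon$. For $u\le\varepsilon$ we have $\hat\gamma^u_t=\rho_0$ and $\tilde\gamma^u_t=e^{-\iu t\sigma_z}\rho_0e^{\iu t\sigma_z}$. Hence $\|\tilde\gamma^u_T-\hat\gamma^u_T\|^2=\|\sigma_x\|^2=2$, and the left-hand side of \eqref{eq:stab} is at least $2\varepsilon$.

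\section{Conclusions}\label{sec:conc}
In finite dimension, well-posedness and cut-norm stability of the quantum graphon system rest on two facts. The determinant of the state cannot reach zero from a positive value, whatever the Hamiltonian. The mean field is the fixed point of a contraction that depends on the graphon through the cut norm. We have not treated infinite-dimensional particles, photon counting with a non-unitary $L$, or the convergence of the $N$-particle system to \eqref{eq:sys}.

\end{document}
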